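# The Width Needed for Consistency with Smooth Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth multi-class surrogate losses share a square-root growth rate, so that rate cannot tell us which one to use. We show that these losses differ exponentially in the resources they need for consistency. We consider predictors with $n$ classes, freely learned features of dimension $d$, and a learned linear output layer. We determine how large $d$ must be for surrogate minimization to give a small zero-one estimation error under every distribution.

For the comp-sum loss with parameter $\tau\in[0,1)$ and $d\le n/4$, the worst-case error at the best norm constraint has the exact order $\min\{1,n^{(1-\tau)/(2-\tau)}/\sqrt d\}$. These losses therefore need polynomial width. Constrained losses need width $\Theta(n)$. The logistic loss needs width $\Theta(\log n)$, which no Fenchel–Young loss improves. For the non-convex comp-sum losses, a width independent of $n$ suffices. Our upper bounds are $\mathcal H$-consistency bounds with no minimizability gap, and our lower bounds concern the actual errors of surrogate minimizers.

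## 1. Introduction

A classifier is usually trained with a smooth surrogate loss and evaluated with the zero-one loss. Many surrogates are available, yet practice relies almost entirely on the logistic loss. Does the choice matter for the hypothesis sets that are actually used?

Bayes-consistency does not settle this question, since most standard surrogates have it (Zhang, 2004; Bartlett et al., 2006; Tewari and Bartlett, 2007). It can also be misleading for restricted hypothesis sets (Ben-David et al., 2012; Long and Servedio, 2013). Awasthi et al. (2022) and Mao et al. (2023) developed *$\mathcal H$-consistency bounds*, which take the hypothesis set into account. For the symmetric and complete sets considered there, they imply

$$
\mathcal E_{0\text{-}1}(h)-\mathcal E^*_{0\text{-}1}(\mathcal H)\le \Gamma\big(\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)\big), \tag{1}
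$$

where $\mathcal M_\ell(\mathcal H)$ is the *minimizability gap*.

Mao, Mohri and Zhong (2024) proved that $\Gamma$ grows like a square root for smooth comp-sum and constrained losses. They proposed comparing losses through the two remaining ingredients of (1): the dependency of $\Gamma$ on the number of classes, and the gap. Subsequent work obtained linear growth with specially designed smooth losses (Cao et al., 2025; Mohri and Zhong, 2026).

These are comparisons of upper bounds, and they are uninformative when the gaps are large. That can happen whenever the number of classes $n$ far exceeds the width $d$ of the last hidden layer, as in language modeling and retrieval. The scores then have rank at most $d$, however powerful the preceding layers are (Yang et al., 2018). Width two is enough to *represent* the Bayes classifier. What width is needed for surrogate minimization to *select* a good classifier?

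**Our results.** We answer this question for the comp-sum family $\ell_\tau$ compared by Mao et al. (2024), and for their constrained losses. The table gives the width needed to guarantee a small fixed zero-one estimation error under every distribution.

| Surrogate loss | Width |
|---|---|
| Constrained losses | $\Theta(n)$ |
| Sum-exponential loss, $\tau=0$ | $\Theta(n)$ |
| Comp-sum losses, $0<\tau<1$ | $\Theta\big(n^{2(1-\tau)/(2-\tau)}\big)$ |
| Logistic loss, $\tau=1$ | $\Theta(\log n)$ |
| Non-convex comp-sum losses, $1<\tau<2$ | $\Theta(1)$ |

Thus the logistic loss is the only convex loss in the table that is consistent at subpolynomial width. Its width is also optimal among all Fenchel–Young losses, including those with linear growth (Section 4.2). For $\tau<1$, we determine the joint dependency on width and accuracy up to constant factors (Section 4.1).

The dependency on $n$ runs opposite to the one suggested by (1). The functions $\Gamma$ of Mao et al. (2023, 2024) are free of $n$ for $\tau\le1$, and carry a factor $n^{(\tau-1)/2}$ for $\tau>1$. A large gap does not imply failure either. The logistic gap can be of order $\log(n/d)$ while the zero-one estimation error is $O(\sqrt{\log n/d})$ (Section 6).

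Appendix A discusses related work further. We begin with the definitions.

## 2. Preliminaries

**Notation and definitions.** The label set is $[n]$, with $n\ge8$. The input space $\mathcal X$ is an uncountable Borel subset of a Euclidean space, so any finite set or simplex can be identified with a part of it. We write $p(x)$ for the conditional probability vector, $h(x)\in\mathbb R^n$ for the scores, and $s=\operatorname{softmax}(h(x))$. The prediction is a label of largest score, with a fixed rule for ties.

For a loss $\ell$, the expected loss is $\mathcal E_\ell(h)$ and its infimum over $\mathcal H$ is $\mathcal E^*_\ell(\mathcal H)$. The estimation error and the minimizability gap are

$$
\operatorname{est}_\ell(h)=\mathcal E_\ell(h)-\mathcal E_\ell^*(\mathcal H),\qquad
\mathcal M_\ell(\mathcal H)=\mathcal E^*_\ell(\mathcal H)-\mathbb E_x\Big[\inf_{h\in\mathcal H}\mathbb E[\ell(h,x,y)\mid x]\Big].
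$$

The Euclidean norm is $|\cdot|$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the parameter $\tau$ or the function $\Phi$ defining the loss.

**Hypothesis sets.** For $d\ge2$ and $B\in[1,\infty]$, let

$$
\mathcal H_{d,B}=\big\{(x,y)\mapsto \phi(x)\cdot w_y:\ \phi:\mathcal X\to\mathbb R^d \text{ measurable},\ |\phi(x)|\le B,\ |w_y|\le1\big\}.
$$

Both $\phi$ and the class embeddings $w_y$ are learned. A finite $B$ models normalized features and embeddings at temperature $1/B$. The set $\mathcal H_{d,\infty}$ is subject only to the rank constraint, and is symmetric and complete. Placing the embeddings on a circle shows that $\mathcal E^*_{0\text{-}1}(\mathcal H_{d,B})$ is the Bayes error.

**Losses.** The comp-sum losses are

$$
\ell_\tau(h,x,y)=\frac{s_y^{\tau-1}-1}{1-\tau}\quad(\tau\in[0,2),\ \tau\ne1),\qquad \ell_1(h,x,y)=-\log s_y .
$$

They are convex in the scores exactly when $\tau\le1$. For $\tau<1$, we write

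$$
\kappa=n^{(1-\tau)/(2-\tau)} .
$$

The constrained losses (Lee et al., 2004) are $\sum_{y'\ne y}\Phi(h(x,y'))$, with the extra requirement $\sum_y w_y=0$. We assume that $\Phi\ge0$ is non-decreasing, convex and $C^2$, with $\Phi'(0)>0$ and $\Phi''(0)>0$.

## 3. Gap-free $\mathcal H$-consistency bounds

**Definition.** The *floor* of $\ell$ on $\mathcal H_{d,B}$ is

$$
\delta_\ell(n,d,B)=\sup_{\mathcal D}\ \lim_{t\downarrow0}\ \sup\big\{\operatorname{est}_{0\text{-}1}(h):h\in\mathcal H_{d,B},\ \operatorname{est}_\ell(h)\le t\big\},
$$

where $\mathcal D$ ranges over all distributions. The *critical width* $d_\ell(n,\varepsilon)$ is the least $d\ge2$ such that $\inf_B\delta_\ell(n,d,B)\le\varepsilon$.

Any distribution-free bound $\operatorname{est}_{0\text{-}1}\le\Gamma(\operatorname{est}_\ell)$ with non-decreasing $\Gamma$ satisfies $\Gamma(0^+)\ge\delta_\ell$. A lower bound on the floor therefore applies to every method of analysis. Taking the infimum over $B$ allows each loss its best temperature.

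**Theorem 1 (Critical widths).** For each loss below, there is $\varepsilon_0>0$ such that, for all $n$ and all $\varepsilon\in(0,\varepsilon_0]$:

1. for $\tau\in[0,1)$, $\;d_{\ell_\tau}(n,\varepsilon)\asymp\min\{n,\ n^{2(1-\tau)/(2-\tau)}/\varepsilon^2\}$;
2. for the logistic loss, $\;c\log n\le d_{\ell_1}(n,\varepsilon)\le C\log n/\varepsilon^2$;
3. for $\tau\in(1,2)$, $\;d_{\ell_\tau}(n,\varepsilon)\le C\varepsilon^{-C}$;
4. for a constrained loss, $\;d_\ell(n,\varepsilon)\asymp n$.

**Proof.** The set $\mathcal H_{n,\infty}$ contains all admissible measurable score functions. The losses are Bayes-consistent (Zhang, 2004; Mao et al., 2023), so their floor on this set is zero and $d_\ell\le n$. The other upper bounds follow from Theorem 2 and Proposition 5. The lower bounds follow from Theorems 3, 4 and 6. ∎

## 4. Comp-sum losses

### 4.1 Convex comp-sum losses

**Theorem 2 (Upper bound).** For every distribution, every $d$, every finite $B$ and every $h\in\mathcal H_{d,B}$,

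$$
\operatorname{est}_{0\text{-}1}(h)\le C\kappa\left(\sqrt{\frac{\operatorname{est}_{\ell_\tau}(h)}{n^{1-\tau}}}+\frac1B+\frac Bd\right)\qquad(0<\tau<1),
$$

$$
\operatorname{est}_{0\text{-}1}(h)\le C\left(\sqrt{\operatorname{est}_{\ell_1}(h)}+\frac{\log n}{B}+\frac Bd\right).
$$

The choices $B=\sqrt d$ and $B=\sqrt{d\log n}$ give floors of at most $C\kappa/\sqrt d$ and $C\sqrt{\log n/d}$, respectively.

**Proof sketch.** We remove a random direction from the features and embeddings, and reuse it for a random sign sketch of the conditional gradient. A slight rescaling preserves both norm constraints. The resulting decrease of the loss is governed by the squared norm of the gradient. The cost of removal is small because, apart from a shrinkage of the scores, it is centered noise. Hence a near-minimizer has a small gradient, which in turn controls the zero-one error. The full proof is in Appendix B.

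For $\tau<1$, the factor $\kappa$ is unavoidable at every temperature.

**Theorem 3 (Lower bound).** For $\tau\in[0,1)$, $2\le d\le n/4$ and $B\in[1,\infty]$, there are a distribution and an exact minimizer $h$ of $\mathcal E_{\ell_\tau}$ over $\mathcal H_{d,B}$ such that

$$
\operatorname{est}_{0\text{-}1}(h)\ge c\min\left\{1,\frac{\kappa}{\min\{B,\sqrt d\}}\right\}.
$$

Consequently, $\inf_B\delta_{\ell_\tau}(n,d,B)\asymp\min\{1,\kappa/\sqrt d\}$.

The upper half of the last assertion is Theorem 2 for $\tau>0$. It is trivial for $\tau=0$, since then $\kappa=\sqrt n$.

**Proof sketch.** The unconstrained minimizer has $s_y\propto p_y^{1/(2-\tau)}$. Suppose that two labels have constant probability and the remaining mass is diffuse. Those two labels then receive softmax mass of order $1/\kappa$ only. A difference $t$ between their probabilities produces a normalized gradient of order $t/\kappa$.

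We place patterns in the diffuse mass that occupy all $d$ dimensions, each with singular value at least $c/\sqrt d$. When $t/\kappa$ is below that level, the global minimizer fits these patterns and gives the two labels the same embedding. For small $B$, the patterns exhaust the norm instead of the rank. The full proof is in Appendices C and D.

### 4.2 Optimality of the logistic loss

A Fenchel–Young loss (Blondel et al., 2020) is a non-negative loss of the form $\Omega(h(x))-h(x,y)+c_y$, with $\Omega:\mathbb R^n\to\mathbb R$ convex. Examples include the logistic loss, the sparsemax loss and the multi-class loss of Cao et al. (2025).

**Theorem 4.** For every Fenchel–Young loss $\ell$, all $d,B$ and every $\rho\in(0,\frac12)$,

$$
\delta_\ell(n,d,B)\ge(1-2\rho)\left(1-\frac{1+d\log(1/\rho)}{\log n}\right).
$$

The bound also holds if the argmax is replaced by any other function of the scores. In particular, the floor tends to one when $d=o(\log n)$.

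**Proof.** We use geometrically decreasing weights, as in the sparse recovery lower bound of Do Ba et al. (2010). Let $P_0$ be uniform on the simplex, and let $A_1,\dots,A_L$ be independent uniform labels. Set

$$P_j=(1-\rho)e_{A_j}+\rho P_{j-1}.$$

The input is $x=P_j$ for a uniform $j\in[L]$, and $p(x)=x$. Any prediction other than $A_j$ has conditional regret at least $1-2\rho$.

Fix an embedding matrix $W\in\mathbb R^{n\times d}$. Up to a term independent of $\phi$, the conditional error is $\Omega(W\phi)-\phi\cdot W^\top p(x)$. We can minimize it to any accuracy by a measurable function of $W^\top p(x)$, selecting from a countable dense set of features. Hence there is a minimizing sequence in $\mathcal H_{d,B}$ each of whose members predicts from its own $W^\top p(x)$.

Project the columns of $W$ onto the sum-zero subspace, and let $Q$ be an orthonormal basis of their span, of dimension $d'\le d$. Then $Z_j=Q^\top P_j$ determines $W^\top P_j$. Writing $\mathsf h$ for differential entropy,

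$$
I(A_j;Z_j)=\mathsf h(Z_j)-\mathsf h(Z_{j-1})+d'\log(1/\rho).
$$

The vector $Z_L$ lies in the unit ball, and the density of $Z_0$ is bounded in terms of $n$ alone. Summing over $j$ shows that the average mutual information is at most $d\log(1/\rho)+C_n/L$, uniformly in $W$.

Choose $L$ with $C_n/L+\log2\le1$. By Fano's inequality, the prediction equals $A_j$ with probability at most $(1+d\log(1/\rho))/\log n$. ∎

### 4.3 Non-convex comp-sum losses

For $\tau>1$ the loss is bounded, and a predictor can afford to ignore unlikely labels.

**Proposition 5.** Let $\tau\in(1,2)$, $q=\tau-1$, $\rho=1/(1-q)$ and $m=\max\{2,\rho\}$. For every distribution and every $h\in\mathcal H_{d,\infty}$,

$$
\operatorname{est}_{0\text{-}1}(h)\le C\big(\operatorname{est}_{\ell_\tau}(h)+d^{-q}\big)^{1/m}.
$$

**Proof.** The conditional error is $(1-p\cdot s^q)/q$. By Hölder's inequality, the maximum of $p\cdot s^q$ over distributions $s$ supported on a set $S$ is $\|p_S\|_\rho$.

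Let $k=\lfloor d/2\rfloor$, and use a scaled moment curve $(y,\dots,y^{2k})$ as the embedding. Any distribution with support $S$, $|S|\le k$, is a limit of softmax outputs. Indeed, interpolate its logarithm on $S$, subtract $T\prod_{j\in S}(y-j)^2$, and let $T\to\infty$. If $S$ holds the $k$ largest entries of $p$, then $\|p_{S^c}\|_\rho\le k^{-q}$. The best-in-class surrogate error therefore exceeds the Bayes surrogate error by at most $k^{-q}/q$.

Let $a$ be a mode of $p$ and $b$ the prediction. Obtain $p'$ from $p$ by averaging entries $a$ and $b$. Since $s_b\ge s_a$, we have $p\cdot s^q\le p'\cdot s^q\le\|p'\|_\rho$. Thus

$$
\|p\|_\rho-p\cdot s^q\ge\frac1\rho\left(p_a^\rho+p_b^\rho-2\Big(\frac{p_a+p_b}2\Big)^\rho\right)\ge c(p_a-p_b)^m .
$$

The last step uses strong convexity of $t^\rho$ on $[0,1]$ for $\rho\le2$, and Clarkson's inequality for $\rho\ge2$. Take expectations and apply Jensen's inequality. ∎

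## 5. Constrained losses

**Theorem 6.** For every constrained loss, $2\le d\le n/4$ and $B\in[1,\infty]$, there are a distribution and an exact surrogate minimizer $h$ with $\operatorname{est}_{0\text{-}1}(h)\ge c$.

**Proof sketch.** Near zero, a constrained loss behaves like a squared loss on the score vector. Its minimizer therefore spends one dimension on each of $d$ frequent classes and does not distinguish the others. The full proof is in Appendix E.

## 6. Minimizability gaps

The logistic case of Theorem 2 cannot be obtained from (1), because the gap need not be small.

**Proposition 7.** If $n\ge Cd$ and $B\ge\log n$, then some distribution has $\mathcal M_{\ell_1}(\mathcal H_{d,B})\ge\frac18\log(n/d)-C$.

**Proof.** Let $k=8(d+1)$ and $m=\sqrt{nk}$. The input is a uniform $k$-subset $T$ of $[n]$, and the label is uniform in $T$. The pointwise infimum of the loss is at most $\log(k+ne^{-B})\le\log(k+1)$.

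Fix the embeddings. Each set $\{y:s_y\ge1/m\}$ has at most $m$ elements and is cut out by a halfspace of $\mathbb R^d$. By Sauer's lemma, the probability that some such set contains half of $T$ is at most

$$
\Big(\frac{en}{d+1}\Big)^{d+1}2^k\Big(\frac mn\Big)^{k/2}=\Big(\frac{2048\,ek}{n}\Big)^{d+1}\le\frac12 .
$$

For every other $T$, the conditional error is at least

$$\tfrac12\log m+\tfrac12\log(k/2)=\log k+\tfrac14\log(n/k)-\tfrac12\log2.$$

It is at least $\log k$ for all $T$. Averaging proves the claim. ∎

For the complete set $\mathcal H_{d,\infty}$, the logistic gap can be replaced by a summable sequence. The telescoping step below is due to Błasiok et al. (2023).

**Proposition 8.** For every distribution, there are $g_d\ge0$ with $\sum_dg_d\le\log n$ such that every $h\in\mathcal H_{d,\infty}$ satisfies

$$\operatorname{est}_{0\text{-}1}(h)\le2\sqrt{\operatorname{est}_{\ell_1}(h)+g_d}.$$

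**Proof.** Let $g_d=\mathcal E^*_{\ell_1}(\mathcal H_{d,\infty})-\mathcal E^*_{\ell_1}(\mathcal H_{d+1,\infty})$. These sum to at most $\mathcal E_{\ell_1}(0)=\log n$.

For a uniform $\xi\in\{\pm1\}^n$, add $t(x)\xi$ to the scores, where $t(x)=\xi\cdot(p-s)$. This uses one extra dimension. By Hoeffding's lemma, it lowers the conditional error by at least $t(x)^2/2$. Hence $\mathbb E|p-s|^2\le2(\operatorname{est}_{\ell_1}(h)+g_d)$. The zero-one conditional regret is at most $\sqrt2\,|p-s|$. ∎

## 7. Conclusion

Surrogate losses with the same growth rate can require constant, logarithmic, polynomial or linear width for consistency. Among the convex losses $\ell_\tau$ and the constrained losses, only the logistic loss tolerates an output layer that is exponentially narrower than the label set. This gives a criterion for loss selection based on the errors of the minimizers themselves.

## Appendix A. Related work

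Ramaswamy and Agarwal (2016) showed that exact calibration of a convex surrogate for the zero-one loss requires dimension $n-1$. Approximate guarantees in logarithmic dimension are known for regression onto *fixed* incoherent label embeddings (Hsu et al., 2009; Zhang and Scott, 2023). In our setting the surrogate loss chooses the embeddings. Theorems 3 and 6 show that it can choose them badly, even when good ones exist.

The sets $\mathcal H_{d,B}$ are population versions of the unconstrained features model (Mixon et al., 2020). Jiang et al. (2023) study its normalized form for $n\gg d$, with balanced deterministic labels. We allow arbitrary conditional distributions.

Work on the softmax bottleneck asks which distributions or top labels a narrow layer can represent (Yang et al., 2018; Godey and Artzi, 2026; Zucchet et al., 2026). Representability does not determine what a surrogate minimizer predicts.

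The random replacement in Theorem 2 is related to random perturbation arguments for low-rank semidefinite programs (Mei et al., 2017). Lemma 9 is a non-quadratic variant of the Eckart–Young theorem. Proposition 5 uses the classical neighborliness of the moment curve.

## Appendix B. Proof of the upper bound (Theorem 2)

Let $\alpha=1-\tau\in[0,1)$ and $\epsilon=\operatorname{est}_{\ell_\tau}(h)$. Since the zero-one estimation error is at most one, we may assume that the right-hand side of the claimed bound, without the factor $C$, is below a small constant.

**Conditional errors.** Fix $x$ and define

$$
\Lambda(z)=\log\sum_ye^{z_y}+\frac1\alpha\log\sum_yp_ye^{-\alpha z_y},\qquad \psi(t)=\frac{e^{\alpha t}-1}{\alpha},
$$

taking limits when $\alpha=0$. The conditional error at scores $z$ is $\psi(\Lambda(z))$. At $z=h(x)$, put

$$
\omega=e^{\alpha\Lambda(z)},\qquad q_y=p_ys_y^{-\alpha}/\omega,\qquad r=q-s,\qquad\lambda=(\log n-\Lambda(z))_+ .
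$$

Then $q$ is a probability vector and $\nabla\Lambda(z)=-r$. The function $\Lambda$ is non-negative and convex, with $\Lambda(0)=\log n$. Its Hessian quadratic form is $\operatorname{Var}_s(v)+\alpha\operatorname{Var}_q(v)\le|v|^2$.

**A random competitor.** Let $A=\log n$ if $\alpha=0$, and $A=1$ otherwise. For a small absolute constant $c_0$, set

$$
\mu=\frac{c_0|r|}{1+\lambda/A},\qquad\eta=\frac{\sqrt A}{B},\qquad\eta_x=\frac{\mu}{\sqrt A}.
$$

Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$ and, independently, $\xi$ uniformly from $\{\pm1\}^n$. With $P=I-uu^\top$, define

$$
w'_y=\sqrt{1-\eta^2}\,Pw_y+\eta\,\xi_yu,\qquad
\phi'(x)=\sqrt{1-\eta_x^2}\,P\phi(x)+B\eta_x\operatorname{sign}(\xi\cdot r)\,u .
$$

The embeddings do not depend on $x$, and both norm constraints hold. Thus the resulting $h'$ lies in $\mathcal H_{d,B}$ for every draw. Its scores at $x$ are

$$
z'_y=\sqrt{(1-\eta^2)(1-\eta_x^2)}\,\big(z_y-(\phi(x)\cdot u)(w_y\cdot u)\big)+\mu\operatorname{sign}(\xi\cdot r)\,\xi_y .
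$$

Their mean is $\bar z=(1-\gamma)z+\mu v$, where

$$
0\le\gamma\le\frac1d+\frac A{B^2}+\frac{\mu^2}A\le\frac12,\qquad v=\mathbb E[\operatorname{sign}(\xi\cdot r)\,\xi].
$$

Bessel's inequality gives $|v|\le1$, and Khintchine's inequality gives $v\cdot r\ge|r|/2$. By convexity and the Hessian bound,

$$
\Lambda(\bar z)\le\tfrac12\Lambda((1-2\gamma)z)+\tfrac12\Lambda(z+2\mu v)\le\Lambda(z)+\gamma\lambda-\tfrac12\mu|r|+\mu^2. \tag{2}
$$

**The noise.** We use two standard facts (Vershynin, 2018, Section 2.7). First, $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. Second, a centered variable with sufficiently small $\psi_1$-norm satisfies $\mathbb Ee^X\le\exp(C\|X\|^2_{\psi_1})$.

For $N=z'-\bar z$, the first fact gives $\|N_{y'}-N_y\|_{\psi_1}\le C(\mu+B/d)$. The second then gives

$$
\mathbb Ee^{N_{y'}-N_y}\le e^{K},\qquad K=C_0(\mu^2+B^2/d^2),
$$

with $C_0$ absolute. The loss is a concave non-decreasing function of $1/s_y=\sum_{y'}e^{z_{y'}-z_y}$. By Jensen's inequality, the mean conditional error of $h'$ is at most $\psi(\Lambda(\bar z)+K)$.

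Take $c_0\le1/(4C_0+4)$. Then (2) implies $\Lambda(\bar z)+K\le\Lambda(z)+D_+-D_-$, where

$$
D_+=\lambda\Big(\frac1d+\frac A{B^2}\Big)+C_0\frac{B^2}{d^2},\qquad D_-=\frac{c_0|r|^2}{4(1+\lambda/A)} .
$$

Our initial assumption ensures $D_\pm\in[0,1]$. For $\alpha>0$, this uses $\lambda\le\log n\le C\kappa^2$. Therefore

$$
\psi(\Lambda+D_+-D_-)-\psi(\Lambda)\le\omega(2D_+-D_-/2).
$$

No draw of $h'$ can improve on $h$ by more than $\epsilon$. Averaging over $x$ gives

$$
\mathbb E\frac{\omega|r|^2}{1+\lambda/A}\le C\left(\epsilon+\Big(\frac1d+\frac A{B^2}\Big)\mathbb E[\omega\lambda]+\frac{B^2}{d^2}\mathbb E\omega\right). \tag{3}
$$

**The case $\alpha=0$.** Here $\omega=1$, $r=p-s$ and $\lambda\le A$. Also $2\log n/d\le\log^2n/B^2+B^2/d^2$. Hence

$$
\mathbb E|p-s|^2\le C\big(\epsilon+\log^2n/B^2+B^2/d^2\big).
$$

The zero-one conditional regret is at most $\sqrt2\,|p-s|$, which proves the claim.

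**The case $\alpha>0$.** When $\lambda>0$, we have $\omega=n^\alpha e^{-\alpha\lambda}$, so $\omega\lambda\le Cn^\alpha$. Comparison with the zero hypothesis gives $\mathbb E\omega\le n^\alpha+\epsilon\le2n^\alpha$. Since $2/d\le B^{-2}+B^2/d^2$, the right-hand side of (3) is at most

$$C\big(\epsilon+n^\alpha(B^{-2}+B^2/d^2)\big).$$

Let $a$ be a mode, $b$ the prediction, and $\sigma=\omega^{-1/(1+\alpha)}$. We claim that

$$
p_a-p_b\le3|r|/\sigma. \tag{4}
$$

This is clear if $|r|\ge\sigma/2$. Otherwise $s_b\le2\sigma$, since $s_b>2\sigma$ would give $q_b>\sigma$ and $p_b=\omega s_b^\alpha q_b>1$. As $s_a\le s_b$,

$$
p_a-p_b\le\omega s_b^\alpha(q_a-q_b)\le\omega s_b^\alpha(r_a-r_b)\le2\sqrt2\,|r|/\sigma .
$$

Put $\beta=(1-\alpha)/(1+\alpha)\in(0,1)$. By (4) and the Cauchy–Schwarz inequality,

$$
\operatorname{est}_{0\text{-}1}(h)^2\le9\;\mathbb E\frac{\omega|r|^2}{1+\lambda}\;\mathbb E\big[\omega^\beta(1+\lambda)\big].
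$$

We have $\omega^\beta\lambda\le Cn^{\alpha\beta}$ and $\mathbb E\omega^\beta\le(2n^\alpha)^\beta$. Since $n^{\alpha(1+\beta)}=\kappa^2$, the theorem follows. ∎

## Appendix C. Global optimality under a rank constraint

Write $H(t)=\min\{t,t^2\}$.

**Lemma 9.** Let $U_0$ be a $d$-dimensional subspace of a Euclidean space $E$. Let $G\in U_0$ and $r\in U_0^\perp$ be random vectors with $\mathbb E[r\mid G]=0$ and $\|G\|\le K$, where $K\ge1$. Let $J$ be a random function on $E$ such that, for some $a>0$,

$$
J(f)\ge\max\{-K,\ aH(\|f-G\|)-\langle r,f\rangle\}.
$$

Assume that

$$\mathbb E\langle G,f\rangle^2\ge\lambda^2\|f\|^2\quad(f\in U_0),\qquad \mathbb E\langle r,f\rangle^2\le\theta^2\|f\|^2\quad(f\in E).$$

There is $c(a,K)>0$ such that, if $\theta\le c(a,K)\lambda$, then $\mathbb EJ(f)\ge0$ for every random vector $f$ taking values in a fixed subspace of dimension at most $d$.

**Proof.** Let $P$ and $P_0$ be the projections onto that subspace and onto $U_0$. Put

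$$
T=\operatorname{tr}(P_0(I-P))=d-\operatorname{tr}(PP_0)\ge\operatorname{tr}(P(I-P_0)).
$$

Define $\delta=\|(I-P)G\|$, $\rho=\|Pr\|$ and $X=\langle r,PG\rangle$. The assumptions give

$$
\mathbb E\delta^2\ge\lambda^2T,\qquad\mathbb E\rho^2\le\theta^2T,\qquad\mathbb EX=0 .
$$

It therefore suffices to prove the pointwise bound

$$
J(f)\ge\frac{a}{2K}\delta^2-X-C(a,K)\rho^2. \tag{5}
$$

Let $t=\|f-PG\|$. Since $\|f-G\|\ge\max\{\delta,t\}$ and $\delta\le K$,

$$H(\|f-G\|)\ge\frac{\delta^2}{2K}+\frac{H(t)}2.$$

Also $\langle r,f\rangle\le X+\rho t$. If $\rho\le a/2$, then $\frac a2H(t)-\rho t\ge-\rho^2/(2a)$, which gives (5). If $\rho>a/2$, then (5) follows from $J\ge-K$, $\delta\le K$ and $|X|\le K\rho$. ∎

## Appendix D. Proof of the lower bound (Theorem 3)

Let $\alpha=1-\tau\in(0,1]$.

### D.1 Prescribing the gradient

Consider finitely many inputs with a reference distribution, whose expectation we denote by $\mathbb E'$. For each input, choose scores $G_x$ and let $s=\operatorname{softmax}(G_x)$. Choose also a sum-zero vector $r_x$ such that $q=s+r_x\ge s/2$. Define

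$$
\omega_x=\Big(\sum_ys_y^\alpha q_y\Big)^{-1},\qquad p_y(x)=\omega_xs_y^\alpha q_y .
$$

The marginal distribution of $x$ is the reference distribution reweighted in proportion to $1/\omega_x$.

With $\Delta=h(x)-G_x$, the difference $\mathcal E_{\ell_\tau}(h)-\mathcal E_{\ell_\tau}(G)$ is a positive multiple of $\mathbb E'J_x$, where

$$
J_x=\frac{(\mathbb E_se^\Delta)^\alpha\,\mathbb E_qe^{-\alpha\Delta}-1}{\alpha}\ge-\frac1\alpha .
$$

Let $L(t)=\log\mathbb E_se^{t(\Delta-\mathbb E_s\Delta)}$. The vector $q$ is the average of the probability vectors $s$ and $s+2r_x$. Concavity of the logarithm and Jensen's inequality give

$$\log\mathbb E_qe^{-\alpha\Delta}\ge\tfrac12L(-\alpha)-\alpha\,\mathbb E_q\Delta.$$

Using $t-1\ge\log t$ and $L(1)\ge L(\alpha)/\alpha\ge0$, we obtain

$$
J_x\ge\Psi_x(\Delta)-r_x\cdot\Delta,\qquad
\Psi_x(\Delta):=\frac{L(\alpha)+L(-\alpha)}{2\alpha}\ge\frac{\log(1+\alpha^2\operatorname{Var}_s\Delta)}{2\alpha}. \tag{6}
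$$

The last inequality holds because $L(\alpha)+L(-\alpha)=\log\mathbb E\cosh(\alpha(\Delta_Y-\Delta_{Y'}))$ for independent $Y,Y'\sim s$. The function $\Psi_x$ is convex and vanishes at zero.

### D.2 The construction

**Clusters.** Let $k=\lceil1/\alpha\rceil$. For an integer $1\le D\le d$ chosen below, set

$$
M=\max\Big\{1,\Big\lfloor\min\Big\{\tfrac{\sqrt D}{2k},\big(\tfrac n{2D+2}\big)^{1/k}\Big\}\Big\rfloor\Big\},\qquad M_1=\dots=M_k=M,\qquad M_0=D+1-k(M-1).
$$

Then $M_0\ge D/2+1$ and $\sum_i(M_i-1)=D$. The product $N=\prod_iM_i$ satisfies $c\min\{D^{1+k/2},n\}\le N\le n/2$. Hence $\sigma:=N^{-\alpha/(1+\alpha)}$ satisfies

$$
1/\sigma\ge c\min\{\sqrt D,\kappa\}. \tag{7}
$$

From now on we omit indices with $M_i=1$.

Partition the labels into $N$ clusters of sizes differing by at most one, indexed by $\prod_i[M_i]$. Each cluster has at least two labels. Write $u(y)$ for the cluster of $y$. Let $\nu$ choose a uniform cluster and then a uniform label in it, so that $\nu(y)\asymp1/n$.

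**Patterns.** Put $\beta_i=\log M_i/(1+\alpha)$. For $i\ge1$, obtain $g_i\in\mathbb R^{M_i}$ by subtracting the mean from $\beta_ie_1$. Obtain $g_0$ in the same way from $\beta_0e_1+\eta\mathbf 1_{\{j\le M_0/2\}}$, where $\eta\ge0$. Let

$$
b_i=|g_i|\sqrt{1-1/M_i},\qquad b=\sum_ib_i .
$$

The quantity $b$ is continuous in $\eta$, and

$$
c\eta\sqrt D\le b_0\le b\le(k+1)\log(D+1)+\eta\sqrt{D+1}.
$$

Choose $C_1\ge1$ such that $b\le C_1\sqrt D$ when $\eta=1$. Choose $B_0$ such that $(k+1)\log(t^2+2)\le t/2$ for all $t\ge B_0$. There are three cases.

- **(a)** If $B\ge C_1\sqrt d$, take $D=d$ and $\eta=1$. Then $b\le B$.
- **(b)** If $B_0\le B<C_1\sqrt d$, take $D=\min\{d,\lceil B^2\rceil\}\asymp B^2$ and choose $\eta$ so that $b=B$. Then $\eta\le C$ and $|g_0|\ge B/2$.
- **(c)** Otherwise, take $D=1$ and replace $g_0$ by $(B,-B)$. Then $N=2$ and $b=B<B_0$.

**Inputs and scores.** To draw a reference input $x$, permute the entries of each $g_i$ uniformly and independently, obtaining $g_i^x$. The new positions of the first entries index a cluster $S_x$. Draw a uniform label $a\in S_x$, which is also part of the input. Note that $a\sim\nu$. Define

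$$
G_x(y)=\sum_ig_i^x(u_i(y)).
$$

These scores are maximal exactly on $S_x$, and do not depend on the choice of $a$ within $S_x$.

They belong to $\mathcal H_{d,B}$. To see this, concatenate over $i$ the blocks

$$
w_y^{(i)}=\sqrt{\frac{b_i}{b}}\;\frac{e_{u_i(y)}-\mathbf 1/M_i}{\sqrt{1-1/M_i}},\qquad
\phi^{(i)}(x)=\sqrt{\frac b{b_i}}\,\sqrt{1-1/M_i}\;g_i^x .
$$

These vectors lie in a space of dimension $D$, and satisfy $|w_y|=1$, $|\phi(x)|=b$ and $\phi(x)\cdot w_y=G_x(y)$.

**Softmax estimates.** Let $m_x(y)=\exp\big(\sum_i\beta_i\mathbf 1_{u_i(y)=u_i(a)}\big)\ge1$. In all three cases, $G_x-\log m_x$ has oscillation at most $C$. For $0\le t\le1+\alpha$,

$$
\mathbb E_\nu m_x^t=\prod_i\big(1-M_i^{-1}+M_i^{t/(1+\alpha)-1}\big)\in[1,2^{k+1}].
$$

Consequently,

$$
s_y\asymp m_x(y)/n,\qquad s(S_x)\asymp\sigma,\qquad\sum_ys_y^{1+\alpha}\asymp n^{-\alpha}. \tag{8}
$$

**Gradients.** Set $\lambda=c_1/\sqrt D$ and $\theta=c_2\min\{\sigma,1/\sqrt D\}$. Here $c_1$ is small, and $c_2\le c_1$ is then chosen sufficiently small. Define

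$$
r_x=r_x^0+\theta\big(e_a-\mathbf 1_{S_x}/|S_x|\big).
$$

In case (a), let $r^0_x=0$. In cases (b) and (c), let

$$
r_x^0(y)=\lambda\,\nu(y)\sum_i\sqrt{M_i(M_i-1)}\;\frac{g_i^x(u_i(y))}{|g_i|}.
$$

For $i\ge1$, the summand is at most $M_i\le\sqrt D$ in absolute value. For $i=0$, it is at most $C\sqrt D\,m_x(y)$. In case (b) this follows from $|g_0|\ge c\sqrt D$ and $\eta\le C$, and in case (c) it is immediate.

By (8), we can choose the constants so that $|r_x^0(y)|\le s_y/4$ and $\theta\le s(S_x)/4$. Then $r_x$ sums to zero and $s+r_x\ge s/2$, so Section D.1 applies.

### D.3 The zero-one error of $G$

Since $s$ is constant on $S_x$, we have $\omega_x^{-1}=\sum_ys_y^\alpha(s_y+r_x^0(y))\asymp n^{-\alpha}$. The marginal is therefore within a constant factor of the reference distribution.

The prediction $\hat y$ of $G$ lies in $S_x$, and differs from $a$ with reference probability at least $1/2$. In that event,

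$$
p_a(x)-p_{\hat y}(x)=\omega_xs_a^\alpha\theta\asymp\theta/\sigma .
$$

By (7), $\operatorname{est}_{0\text{-}1}(G)\ge c\min\{1,\kappa/\sqrt D\}$. This is the required bound, since $\sqrt D\le C\min\{B,\sqrt d\}$.

### D.4 Global optimality of $G$

Work in $L^2(\nu)$. Let $U_0$ be the $D$-dimensional space of centered functions of the form $\sum_if_i(u_i(y))$, and let $P_0$ be the projection onto it. For any $f$, put $f_i(j)=\mathbb E_\nu[f\mid u_i=j]-\mathbb E_\nu f$. Then $\|P_0f\|_\nu^2=\sum_i|f_i|^2/M_i$.

The variables $g_i^x\cdot f_i$ are independent and centered. The variance formula for a random permutation gives

$$
\mathbb E'(g_i^x\cdot f_i)^2=\frac{|g_i|^2|f_i|^2}{M_i-1}. \tag{9}
$$

Let $\bar f$ be the clusterwise average of $f$. Given the permutations, $r_x-r_x^0$ has mean zero, and

$$
\mathbb E'\big((r_x-r_x^0)\cdot f\big)^2=\theta^2\|f-\bar f\|_\nu^2. \tag{10}
$$

**Case (a).** The loss is invariant under constant shifts of the scores. We may therefore work in the space $E$ of $\nu$-centered functions. The centered scores of any $h\in\mathcal H_{d,\infty}$ lie in a subspace of $E$ of dimension at most $d$.

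We apply Lemma 9 to $G_x$ and $r_x/\nu$. The latter is orthogonal to $U_0$ and has conditional mean zero. We also have $\|G_x\|_\nu^2=\sum_i|g_i|^2/M_i\le C$.

By (8), $s\ge c\nu$. Thus (6) gives $\Psi_x(\Delta)\ge c\|\Delta\|_\nu^2$ when $\|\Delta\|_\nu\le1$. Convexity extends this to $\Psi_x(\Delta)\ge cH(\|\Delta\|_\nu)$ on all of $E$.

Finally, for $f\in U_0$, (9) yields

$$
\mathbb E'\langle G_x,f\rangle_\nu^2=\sum_i\frac{|g_i|^2}{M_i(M_i-1)}\cdot\frac{|f_i|^2}{M_i}\ge\frac cd\|f\|_\nu^2 .
$$

Here we used $|g_0|^2\ge cM_0$, together with $|g_i|\ge c$ and $M_i\le\sqrt d$ for $i\ge1$. By (10), the last hypothesis of the lemma holds with $\theta\le c_2/\sqrt d$. Hence $\mathbb E'J_x\ge0$.

**Cases (b) and (c).** By (9) and (10), every $f$ satisfies

$$
\mathbb E'(r_x\cdot f)^2=\lambda^2\|P_0f\|_\nu^2+\theta^2\|f-\bar f\|_\nu^2\le\lambda^2\|f\|_\nu^2 .
$$

Apply this to each coordinate of the embeddings $w'_y$ of an arbitrary $h\in\mathcal H_{d,B}$:

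$$
\mathbb E'[r_x\cdot h(x)]\le B\Big(\mathbb E'\Big|\sum_yr_x(y)w'_y\Big|^2\Big)^{1/2}\le B\lambda\big(\mathbb E_\nu|w'_y|^2\big)^{1/2}\le B\lambda .
$$

On the other hand, $r_x\cdot G_x=\lambda\sum_ib_i=B\lambda$ for every $x$. Thus (6) gives $\mathbb E'J_x\ge0$.

In every case, $G$ is a global minimizer. ∎

## Appendix E. Proof for constrained losses (Theorem 6)

Let $E$ be the sum-zero subspace of $\mathbb R^n$. The conditional error at $f\in E$ is $\sum_y(1-p_y)\Phi(f_y)$. Fix $\gamma\in(0,1)$ such that, on $[-2\gamma,2\gamma]$, we have $\Phi''\ge c$, and $\Phi'$ is positive and varies by a factor of at most two. Let $R=\{d+1,\dots,n\}$. We use two kinds of inputs, each with total probability $1/2$.

*First kind.* For a uniform $j\in[d]$, set $G=\gamma(e_j-\mathbf 1/n)$, $r=0$ and

$$
p_y=1-\frac{\zeta}{\Phi'(G_y)},\qquad\zeta=\frac{n-1}{\sum_y1/\Phi'(G_y)} .
$$

The entries of $p$ sum to one. They are non-negative because $\zeta\le\Phi'(-\gamma/n)\le\Phi'(G_y)$.

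*Second kind.* For a uniform $a\in R$ and a small constant $t\le1/2$, set $G=0$ and

$$
p=\frac{\mathbf 1}n+t\Big(e_a-\frac{\mathbf 1_R}{|R|}\Big),\qquad r=t\,\Phi'(0)\Big(e_a-\frac{\mathbf 1_R}{|R|}\Big).
$$

The scores $G$ are realized by $w_y=(\mathbf 1_{y=j}-1/n)_{j\le d}$, with features $\gamma e_j$ or $0$. These satisfy all the constraints.

For both kinds, the gradient of the conditional error on $E$ at $G$ is $-r$, and $1-p_y\ge1/4$. The vector $r$ is orthogonal to $U_0=\operatorname{span}\{e_j-\mathbf 1/n:j\le d\}$, and $\mathbb E[r\mid G]=0$.

Let $J(f)$ be the change in conditional error from $G$ to $f$. Strong convexity within distance $\gamma$ of $G$, followed by convexity, gives

$$J(f)\ge cH(|f-G|)-r\cdot f.$$

For small $t$ we have $|r|\le c$, so $J$ is also bounded below by a constant.

The Gram matrix of the vectors spanning $U_0$ is $I-\mathbf 1\mathbf 1^\top/n\succeq I/2$. Therefore

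$$
\mathbb E(G\cdot f)^2\ge\frac{\gamma^2}{4d}|f|^2\quad(f\in U_0),\qquad
\mathbb E(r\cdot f)^2\le\frac{t^2\Phi'(0)^2}{n}|f|^2\quad(f\in E).
$$

For a sufficiently small $t$ depending only on $\Phi$, Lemma 9 shows that $G$ is a global minimizer. It predicts one fixed label on all inputs of the second kind. That label differs from $a$ with probability at least $1/2$, and then has conditional regret at least $t/2$. Hence $\operatorname{est}_{0\text{-}1}(G)\ge t/8$. ∎

## Appendix F. Future work

Our results concern population risk with unrestricted feature maps. They do not address sample complexity or the behavior of gradient descent. For $\tau\ge1$, we determined the dependency of the critical width on $n$, but not its exact dependency on $\varepsilon$.

For the logistic loss without norm constraints, Proposition 8 leaves up to $4\log n/\varepsilon^2$ exceptional widths for each distribution. We do not know whether a constant error can occur at an exceptional width much larger than $\log n$.
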